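# The price of discarding the training set: a √3 threshold for frequentist bounds on predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ of its $n$ training samples lie within the bandwidth $\lambda$ of a query, the Nadaraya–Watson classifier bounds its error by a bias term $L\lambda$ plus a sampling term of order $k^{-1/2}$. To do so, it keeps every sample. We ask how much wider the interval must become if only a summary is kept. In high dimension, the answer is a factor of $\sqrt3$. Any larger factor is achieved with $\mathcal O((n/k)\log n)$ bits, for every distribution and dimension. Any smaller factor can require $\Omega(n)$ bits, however the summary is formed. The upper bound uses a three-step random walk between queries and samples, and the lower bound hides a weak signal in a Reed–Muller code. The factor disappears if the sampling term may grow by $\sqrt{\log n}$.

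## 1 INTRODUCTION

A classifier on an implanted or embedded device should report how far its prediction can be trusted, and it must do so with little memory. Murali et al. (2026) address the first need with the Nadaraya–Watson (NW) estimator. For Lipschitz class probabilities, they obtain a frequentist interval at each query from one pass over the data. Their *regular* and *localized* classifiers retain the training set. Their *dyadic* classifier retains only precomputed class counts, and they give no interval for it.

An informative interval averages many labels, say $k$, so one might hope that about $n/k$ precomputed averages suffice. In fixed dimension they do. One can round queries to a grid of cell diameter $\varepsilon\lambda$ and store an average at each well-populated grid point. However, this may take $\mathcal O(1/\varepsilon)^d\,n/k$ entries, and the electrocardiograms of Murali et al. have $d=100$. Alternatively, one can store a maximal family of disjoint neighbourhoods. This takes at most $n/k$ entries, but the triangle inequality then triples the bias bound. We determine how much of this loss is unavoidable.

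**Contributions.** Our results are:

- A classifier with $\mathcal O((n/k)\log n)$ bits and bias term $(\sqrt3+\varepsilon)L\lambda$, whose sampling term is essentially that of the NW classifier (Theorem 1).
- A classifier of the same order of size with bias term $(1+\varepsilon)L\lambda$, whose sampling term is larger by a factor of order $\sqrt{\log n}$ (Theorem 2).
- A lower bound against all encodings, showing that $\sqrt3$ is the exact threshold (Theorem 3 and Corollary 1).

## 2 PROBLEM SETTING

We observe $(y_i,c_i)$ for $i\le n$, with $y_i\in\mathbb R^d$. We fix a class $c$ and write $p(y)=\mathbb P(C=c\mid Y=y)$ and $z_i=\mathbb 1\{c_i=c\}$. Norms are Euclidean. We adopt the assumptions that Murali et al. use for overlapping distributions.

**Assumption 1.** The function $p:\mathbb R^d\to[0,1]$ is $L$-Lipschitz, with $L$ known.

**Assumption 2.** The samples are independent and identically distributed.

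**The uncompressed bound.** Let $\kappa_n(y)$ be the number of samples within distance $\lambda$ of $y$. This is the kernel mass for the boxcar kernel, and it dominates the mass for every other kernel with the same support and values in $[0,1]$. Fix $k\le n$, and call $y$ *covered* if $\kappa_n(y)\ge k$. By Hoeffding's inequality, the boxcar NW estimate at a covered query errs by at most

$$w_{\rm NW}=L\lambda+\sqrt{\frac{\ln(2/\delta)}{2k}}$$

with probability at least $1-\delta$.

**Classifiers with limited memory.** A *$B$-bit classifier* consists of an encoder and a decoder. The encoder maps the sample to $B$ bits. From these bits and a query $y$, the decoder either returns a number $\hat p(y)$ or abstains. Both know the parameters and share a random seed. As is usual for hash functions, the seed is independent of the data and is not counted in $B$.

**Definition 1.** A classifier *certifies half-width $w$* if, for every distribution satisfying Assumptions 1 and 2 and every $y\in\mathbb R^d$,

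$$\mathbb P\big(\text{it answers and }|\hat p(y)-p(y)|>w\big)\le\delta,\tag{1}$$

$$\mathbb P\big(y\text{ is covered and it abstains}\big)\le\delta.\tag{2}$$

**Remark 1.** Order $n/k$ bits are always needed when $w<1/2$, $\delta\le1/10$ and $k\ge5$. Take $\lfloor n/4k\rfloor$ distant, equally likely atoms with independent uniform values $p\in\{0,1\}$. Each atom is covered with probability at least $0.9$, by Chebyshev's inequality, so its value is recovered with probability at least $0.7$. Fano's inequality gives $B\ge0.11\lfloor n/4k\rfloor$.

## 3 CLASSIFIERS

We define the main classifier in Section 3.1, bound its error in Section 3.2, and give a variant in Section 3.3. Throughout, $0<\varepsilon\le1$. Proofs not given here are in Appendix A.

### 3.1 Anchored classifier

An *anchor* is a set $S$ of $k$ sample indices. Its distance from a query is

$$D(y,S)=\Big(\frac1k\sum_{i\in S}\|y-y_i\|^2\Big)^{1/2}.$$

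By Assumption 1 and the Cauchy–Schwarz inequality,

$$\Big|p(y)-\frac1k\sum_{i\in S}p(y_i)\Big|\le L\,D(y,S).\tag{3}$$

Let $\bar y_S$ be the centroid of the anchor, and put $x_S=(\bar y_S,D(\bar y_S,S))\in\mathbb R^{d+1}$. Then $D(y,S)=\|(y,0)-x_S\|$, so a single point carries all the geometry needed for (3).

The *anchored classifier* stores a random list of anchors. For each one, it keeps the count $\sum_{i\in S}z_i$ and a short binary sketch of $x_S$. Given $y$, it returns the class frequency of the first anchor that the sketches declare close. If there is none, it abstains.

### 3.2 Bounds on the estimates

The main step is to choose anchors that serve every covered query.

**Lemma 1.** For any $y_1,\dots,y_n$, there is a distribution $\nu$ on anchors such that every covered $y$ satisfies

$$\nu\big\{S:\ D(y,S)^2\le(3+\varepsilon)\lambda^2\big\}\ \ge\ \frac{\varepsilon k}{4n}.$$

To see where the constant comes from, walk from a query to one of its neighbours, then to another query with that neighbour, and then to a neighbour of the second query. Each step has length at most $\lambda$. Because the walk is reversible and the space is Euclidean, its mean squared displacement is at most $3\lambda^2$. The triangle inequality would give only $9\lambda^2$.

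The sketch is standard (Kushilevitz et al., 2000). We use the version of Boufounos and Rane (2013).

**Lemma 2.** Let $\rho>0$, $0<\eta<1$ and $t=\lceil200\varepsilon^{-2}\ln(1/\eta)\rceil$. In any dimension, there are a random map $h$ into $\{\pm1\}^t$ and a test on pairs of strings with the following property. For fixed $x,x'$, with probability at least $1-\eta$, the test accepts $(h(x),h(x'))$ if $\|x-x'\|\le\rho$ and rejects it if $\|x-x'\|>(1+\varepsilon)\rho$.

**Theorem 1.** In every dimension, the anchored classifier certifies half-width

$$(\sqrt3+3\varepsilon)L\lambda+\sqrt{\frac{\ln(4/\delta)}{2k}}$$

with $B=\mathcal O\big(\varepsilon^{-3}\,\frac nk\,\ln\frac2\delta\,\ln\frac{2n}{\varepsilon\delta}\big)$ bits.

*Proof.* Condition on the features. Draw $m=\lceil\frac{4n}{\varepsilon k}\ln\frac2\delta\rceil$ anchors independently from $\nu$. Apply Lemma 2 with $\rho=\sqrt{3+\varepsilon}\,\lambda$ and $\eta=\delta/(2m)$. The list occupies $m(t+\lceil\log_2(k+1)\rceil)$ bits, as claimed.

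Fix $y$. With probability at least $1-\delta/2$, all $m$ tests behave as in Lemma 2. If $y$ is covered, Lemma 1 shows that some anchor has $D(y,S)\le\rho$, except with probability $\delta/2$. This proves (2).

When the tests behave, the selected anchor satisfies

$$D(y,S)\le(1+\varepsilon)\sqrt{3+\varepsilon}\,\lambda\le(\sqrt3+3\varepsilon)\lambda.$$

The selection depends only on the features and the seed. Hoeffding's inequality therefore applies to the $k$ labels of the selected anchor, at level $\delta/2$. Together with (3), this proves (1). ∎

**Remark 2.** A query costs $\mathcal O(t(d+m))$ operations, so the running time also falls by a factor of about $k$, up to logarithms. The distribution $\nu$ solves a finite linear program, but this program is large. We make no claim of fast preprocessing.

### 3.3 Trading bias for sampling error

The *fitted classifier* first fits a Lipschitz function to all the labels and then stores its values on a small subsample.

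**Theorem 2.** In every dimension, the fitted classifier certifies half-width

$$(1+2\varepsilon)L\lambda+\mathcal O\Big(\frac1\varepsilon\sqrt{\frac{\ln(2n/\delta)}{k}}\Big)$$

with $B=\mathcal O\big(\varepsilon^{-4}\,\frac nk\,\ln\frac2\delta\,\ln\frac{2n}{\delta}\big)$ bits.

Compression thus costs almost no width when the bias term exceeds the sampling term by much more than $\sqrt{\ln n}$.

## 4 LIMITS OF COMPRESSION

Let $\theta=L\lambda\sqrt k$, which measures the bias term against the sampling term. For fixed $\delta$, we have $w_{\rm NW}=L\lambda\,(1+\mathcal O(1/\theta))$.

**Theorem 3.** For every $a<\sqrt3$, there is a constant $C$ with the following property. Suppose that $\delta\le1/10$, $\theta\ge1$ and $d\ge C\ln n$, and let $K$ satisfy

$$C\theta^2\le K\le k,\qquad(\theta^2+\ln K)^C\le\ln(n/k).$$

Then every classifier that certifies half-width $aL\lambda$ has

$$B\ \ge\ \frac{K}{C\theta^4}\cdot\frac nk .$$

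The proof, in Appendix B, has a geometric part and a statistical part.

### 4.1 Many isolated neighbourhoods

We need each sample to lie in many almost disjoint neighbourhoods, each surrounded by a wide empty shell.

**Lemma 3.** Let $q\ge3$ be prime, let $Q\ge q$ be a power of $q$, and let $N\ge2$. There are a Euclidean point set $X_0$ of size at most $Q^{(N+1)^{q-1}}$, a family of $Q$-point subsets called *lines*, and a query $y_A$ for each line $A$, such that:

1. Every point lies on the same number $r\ge q^{N-1}$ of lines, and two lines share at most one point.
2. We have $\|y_A-x\|=1$ for $x\in A$, and $\|y_A-x\|\ge\sqrt{3-2/q}$ for $x\in X_0\setminus A$.

At bandwidth $\lambda=1$, a Lipschitz bump of height almost $\sqrt3L$ at $y_A$ affects only the labels on $A$. An interval of smaller half-width must determine whether the bump points up or down.

### 4.2 Summaries lose a hidden signal

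The NW classifier knows the query and can inspect those labels. The encoder does not know which line matters.

**Lemma 4.** Let a set $X$, with $|X|\le n$, carry $Q$-point lines satisfying property 1. Independently draw a uniform line $A$, uniform points $y_1,\dots,y_n\in X$, and standard normal variables $W_1,\dots,W_n$. For $s\in\mathbb R$, set

$$z_i=\mathbb 1\big\{s\,\mathbb 1\{y_i\in A\}+W_i>0\big\}.$$

Let $M$ be a $B$-bit function of $(y_i,z_i)_{i\le n}$, let $f(M,A)\in[-1,1]$, and put $\Psi(s)=\mathbb E f(M,A)$. Write $\bar k=nQ/|X|$ and $\vartheta=s_0\sqrt{\bar k}$, where $0<s_0\le1/\sqrt2$. If $Q\ge4\vartheta^2$ and $r\ge Qe^{4\vartheta^2}$, then

$$|\Psi(s_0)-\Psi(-s_0)|\le8\vartheta\,\big(B/|X|\big)^{1/4}.$$

### 4.3 Combined bounds

**Corollary 1.** Fix $\delta\le1/10$ and $a\ge1$.

- If $a>\sqrt3$, then $\mathcal O((n/k)\ln(2n))$ bits certify half-width $a\,w_{\rm NW}$, for all $d$, $L$, $\lambda$ and $k$.
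- If $a<\sqrt3$, there are constants $\theta$ and $C'$ such that certifying half-width $a\,w_{\rm NW}$ takes at least $n/C'$ bits whenever $L\lambda=\theta/\sqrt k$, $d\ge C'\ln n$ and $C'\le k\le\exp((\ln n)^{1/C'})$.

*Proof.* The first claim follows from Theorem 1, since $\ln(4/\delta)\le3\ln(2/\delta)$. For the second, choose $\theta\ge1$ so large that $a\,w_{\rm NW}\le\frac12(a+\sqrt3)L\lambda$, and apply Theorem 3 with $K=k$. ∎

For example, at $k=\lceil\ln^{10}n\rceil$, the memory jumps from $\mathcal O(n/\ln^9n)$ to $\Omega(n)$ as $a$ falls below $\sqrt3$.

The threshold persists for larger $k$. If $k=n^\alpha$ with $0<\alpha<1$, a smaller choice of $K$ gives $B\ge(n/k)\exp((\ln n)^{\Omega(1)})$. This exceeds $n/k$ by more than any power of $\ln n$.

**Remark 3.** The sampling term of Murali et al. carries an extra factor of order $\sqrt{\ln k}$. The threshold is the same for their interval. Taking $\theta$ to be a large multiple of $\sqrt{\ln k}$ gives $\Omega(n/\ln^2k)$ bits in the second part of Corollary 1.

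## 5 RELATED WORK

**Frequentist bounds.** Our setting and benchmark come from Murali et al. (2026). Armstrong and Kolesár (2018) construct optimal intervals over convex function classes when memory is unrestricted. Zhu and Lafferty (2018) determine the effect of a storage budget on integrated risk over Sobolev ellipsoids. Our question differs in that the summary must support an interval at a point disclosed only after compression.

**Compressed local estimators.** Precomputing estimates at a few sites is an established idea. Kpotufe and Verma (2017) use nets, and Xue and Kpotufe (2018) store denoised values on subsamples. Both preserve convergence rates, and both of our classifiers follow this pattern. Zheng and Phillips (2017) give coresets for kernel regression. Indyk and Wagner (2018) compress nearest-neighbour search to $\mathcal O(\log n)$ bits per sample at fixed accuracy. Fitting a function subject to bounds on local residual sums, as in Theorem 2, follows Davies and Kovac (2001). We know of no earlier threshold for the width of a compressed interval.

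**Distance to a measure.** The function $\min_SD(y,S)$ is the empirical distance to a measure of Chazal et al. (2011). Guibas et al. (2013) approximate it with $n$ anchors, one per sample, and Buchet et al. (2016) show that these lose a factor of at most $\sqrt6$. Their guarantee is deterministic and holds at all scales. Lemma 1 is randomized and concerns one scale, but it reaches $\sqrt3+\varepsilon$ with $\mathcal O(n/k)$ anchors for fixed $\varepsilon$ and $\delta$. Buchet et al. also obtain a factor $\sqrt3$ for a weighted distance to the sample points. That quantity can underestimate $\min_S D(y,S)$, so it does not yield the bias bound (3).

**Proof techniques.** The random-walk inequality is the Markov type 2 property of Hilbert space (Ball, 1992). Lemma 3 uses low-weight Reed–Muller codewords in the spirit of the short code of Barak et al. (2015). Lemma 4 bounds the conditional mean of a score given a short message, as do Barnes et al. (2020).

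## 6 CONCLUSIONS

A table of about $n/k$ precomputed class counts supports frequentist bounds in any dimension. It widens the NW interval by a factor arbitrarily close to $\sqrt3$, and no summary of comparable size can guarantee a smaller factor.

**Future work.** Our lower bound is linear in $n$ only when $n$ is at least quasi-polynomial in $k$. The exact memory below the threshold remains open for $k=n^\alpha$. So does the behaviour for $\theta$ between a small power of $\ln n$ and $\sqrt{\ln n}$. We have run no experiments, and a fast method for choosing the anchors would be needed in practice.

## APPENDIX A: BOUNDS FOR THE CLASSIFIERS

### A.1 Proof of Lemma 1

Assume that some query is covered, since otherwise any $\nu$ works. Say that $S$ *serves* $y$ if $D(y,S)^2\le(3+\varepsilon)\lambda^2$.

There are finitely many anchors, so the covered queries fall into finitely many classes according to which anchors serve them. Choose representatives $u_1,\dots,u_J$. For each $j$, choose an anchor $S_j$ whose samples lie within $\lambda$ of $u_j$. By the minimax theorem for finite games, it suffices to find, for each distribution $\pi$ on $\{1,\dots,J\}$, a distribution $\nu_\pi$ with

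$$\mathbb P_{j\sim\pi,\ S\sim\nu_\pi}(S\text{ serves }u_j)\ge\frac{\varepsilon k}{4n},\tag{4}$$

where $j$ and $S$ are independent.

Form a bipartite graph by joining $j$ to each $i\in S_j$ with weight $\pi_j/k$, and discard vertices of total weight zero. Let $P$ be the transition operator of the random walk on this graph. It is self-adjoint with respect to the stationary law proportional to the vertex weights, and its spectrum lies in $[-1,1]$. That law, conditioned on the query side, is $\pi$.

Let $g$ send $j$ to $u_j$ and $i$ to $y_i$. The stationary walk $(Z_s)$ satisfies

$$\mathbb E\|g(Z_0)-g(Z_s)\|^2=2\langle g,(I-P^s)g\rangle .$$

Since $1-x^3\le3(1-x)$ on $[-1,1]$, the value at $s=3$ is at most three times the value at $s=1$. For odd $s$, reversing time exchanges the two sides of the graph. Both values are therefore unchanged by conditioning on a start at a query. Writing that walk as $j\to i\to j'\to i'$, we get

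$$\mathbb E\,D(u_j,S_{j'})^2=\mathbb E\|u_j-y_{i'}\|^2\le3\,\mathbb E\|u_j-y_i\|^2\le3\lambda^2 .$$

By Markov's inequality, $S_{j'}$ serves $u_j$ with probability at least $\varepsilon/(3+\varepsilon)\ge\varepsilon/4$.

To define $\nu_\pi$, draw $i$ uniformly from $\{1,\dots,n\}$, take one step to $j'$, and output $S_{j'}$. If $i$ was discarded, output any anchor. For each $j$ with $\pi_j>0$, the index $i$ falls in $S_j$ with probability $k/n$. Given this event, $j'$ has the law of two steps from $j$. This proves (4). ∎

### A.2 Proof of Lemma 2

For $j\le t$, let $h_j(x)=\operatorname{sign}\cos(\langle G_j,x\rangle/\rho+U_j)$. Here the $G_j$ are standard Gaussian vectors and the $U_j$ are uniform on $[0,2\pi]$, all independent. The Fourier series of the square wave gives

$$\mathbb E\,h_j(x)h_j(x')=F\Big(\frac{\|x-x'\|}{\rho}\Big),\qquad F(u)=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}\frac{e^{-l^2u^2/2}}{l^2}.$$

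Every term is decreasing. The first term alone gives $F(1)-F(1+\varepsilon)\ge\frac8{\pi^2}\cdot2e^{-2}\varepsilon\ge\varepsilon/5$.

Accept when $t^{-1}\sum_jh_j(x)h_j(x')\ge F(1)-\varepsilon/10$. By Hoeffding's inequality, the error probability is at most $e^{-t\varepsilon^2/200}\le\eta$. ∎

### A.3 Proof of Theorem 2

**Fitting.** Condition on the features, and apply Lemma 2 with $\rho=\lambda$ and $\eta=\delta/(4n)$. For $u\in\{\pm1\}^t$, let $I_u$ be the set of indices $i$ for which $(u,h(y_i))$ is accepted. Put $\zeta=\sqrt{2(t+\ln(8/\delta))/k}$. The encoder seeks an $L$-Lipschitz function $\tilde p$ on the features, with values in $[0,1]$, such that

$$\Big|\frac1{|I_u|}\sum_{i\in I_u}(\tilde p(y_i)-z_i)\Big|\le\zeta\quad\text{whenever }|I_u|\ge k/4 .$$

If there is none, it sets $\tilde p=0$. By Hoeffding's inequality and a union bound over the $2^t$ strings, $p$ itself is feasible except with probability $\delta/4$. In that case, the means of $\tilde p$ and $p$ over each such $I_u$ differ by at most $2\zeta$.

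**Storage and decoding.** Let $\ell=\lceil16\varepsilon^{-2}\ln(8/\delta)\rceil$. The encoder draws $\lceil\ell n/k\rceil$ independent uniform indices. For each one, it stores $h(y_i)$ and the value $\tilde p(y_i)$ rounded to a multiple of $1/k$. This gives the claimed size.

Given $y$, let $I=I_{h(y)}$, and let $T$ be the number of draws in $I$. The decoder abstains if $T<\ell/2$. Otherwise, it averages the stored values of those draws.

**Error.** Except with probability $\delta/4$, the set $I$ contains all samples within $\lambda$ of $y$ and none beyond $(1+\varepsilon)\lambda$. Assume this. If $y$ is covered, then $\mathbb ET\ge\ell$, so the Chernoff bound gives $\mathbb P(T<\ell/2)\le e^{-\ell/8}\le\delta/4$. This proves (2).

If $|I|<k/4$, then $\mathbb ET\le(\ell+1)/4$. The decoder answers with probability at most $2^{-\ell/2}e^{(\ell+1)/4}\le e^{-\ell/16}\le\delta/4$.

Now suppose $|I|\ge k/4$. Given $T\ge\ell/2$, the relevant draws are independent and uniform on $I$, where $\tilde p$ varies by at most $4L\lambda$. Their mean is within $\varepsilon L\lambda$ of the mean of $\tilde p$ over $I$, except with probability $2e^{-\ell\varepsilon^2/16}\le\delta/4$. Outside the listed exceptional events, the error is at most

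$$(1+\varepsilon)L\lambda+2\zeta+\varepsilon L\lambda+1/k .$$

This proves (1). ∎

## APPENDIX B: BOUNDS ON THE MEMORY

### B.1 Proof of Lemma 3

We use the theorem of Alon and Füredi (1993). Suppose that a polynomial $P$ over a field does not vanish identically on a finite grid $T_1\times\dots\times T_N$. Then it is nonzero at no fewer than $\min\prod_i(|T_i|-e_i)$ grid points. The minimum is over integers $0\le e_i<|T_i|$ with $\sum_ie_i\le\deg P$.

**Points.** Let $\mathcal P$ be the space of polynomials over $\mathbb F_Q$ in $N$ variables of total degree at most $q-1$. Its dimension is at most $(N+1)^{q-1}$, and its members are determined by their values on $\Omega=\mathbb F_q^N$.

Represent $P\in\mathcal P$ by the vector $x_P$ with one block in $\mathbb R^Q$ for each $\omega\in\Omega$. That block is the standard basis vector indexed by $P(\omega)$. These vectors form $X_0$.

**Lines.** Let $H=\{\omega:\ell(\omega)=0\}$, where $\ell$ is a nonzero linear form over $\mathbb F_q$. The indicator of $H$ is the polynomial $g_H=1-\ell^{q-1}\in\mathcal P$. The lines are the sets

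$$A=\{x_{P+sg_H}:\ s\in\mathbb F_Q\}.$$

Each point lies on $r=(q^N-1)/(q-1)$ lines, one for each $H$. The difference of the polynomials of two distinct points on a line has support $H$, so the two points determine the line. This proves property 1.

**Queries.** Let $y_A$ agree with $x_P$ on the blocks outside $H$ and vanish on the blocks in $H$. For every $P'\in\mathcal P$,

$$\|y_A-x_{P'}\|^2=q^{N-1}+2\,\#\{\omega\notin H:\ P'(\omega)\ne P(\omega)\}.\tag{5}$$

This equals $q^{N-1}$ when $x_{P'}\in A$.

Now let $x_{P'}\notin A$ and $\Delta=P'-P$, and change coordinates so that $\ell(\omega)=\omega_1$. Suppose that $\Delta$ vanished outside $H$. Then $\Delta(b,\cdot)$ would be the zero polynomial for each nonzero $b\in\mathbb F_q$, so $1-\omega_1^{q-1}$ would divide $\Delta$. By the degree bound, $\Delta$ would be a scalar multiple of $g_H$, contradicting $x_{P'}\notin A$.

The Alon–Füredi theorem therefore applies on $(\mathbb F_q\setminus\{0\})\times\mathbb F_q^{N-1}$. For $e_1\le q-2$ and $\sum_ie_i\le q-1$,

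$$(q-1-e_1)\prod_{i\ge2}(q-e_i)\ \ge\ (q-1-e_1)\Big(q-\sum_{i\ge2}e_i\Big)q^{N-2}\ \ge\ (q-1-e_1)(e_1+1)\,q^{N-2}.$$

The last expression is at least $(q-1)q^{N-2}$. Hence (5) is at least $(3-2/q)q^{N-1}$, and rescaling gives property 2. ∎

### B.2 Proof of Lemma 4

Let $\chi_A=(\mathbb 1\{y_i\in A\})_{i\le n}$, and let $R=r|X|/Q$ be the number of lines. Fix $|s|\le s_0$. We bound $\Psi'(s)$.

**Splitting the noise.** The vector $s\chi_A+W$ has the law of $(U+V)/\sqrt2$, where $U\sim\mathcal N(\sqrt2s\chi_A,I)$ and $V\sim\mathcal N(0,I)$ are independent. Increasing $s$ by $u$ has the same effect as shifting the mean of $V$ by $\sqrt2u\chi_A$. We differentiate the density of $V$ at $u=0$ and change the measure of $U$, which gives

$$\Psi'(s)=\sqrt2\,\mathbb E_0\big[\Lambda_A\,f(M,A)\,\langle V,\chi_A\rangle\big],\qquad\Lambda_A=e^{\sqrt2s\langle U,\chi_A\rangle-s^2\|\chi_A\|^2}.$$

Under $\mathbb E_0$, the features, $A$, $U$ and $V$ are independent, and $U$ and $V$ are standard Gaussian. The message $M$ is a function of the features and $U+V$.

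Define

$$v=\mathbb E_0[V\mid y_1,\dots,y_n,U,M],\qquad\Gamma=\frac1R\sum_A\Lambda_A\chi_A\chi_A^\top .$$

Since $A$ is independent of all the other variables, we may replace $V$ by $v$ in the formula for $\Psi'$. Using $\mathbb E_0\Lambda_A=1$ and the Cauchy–Schwarz inequality twice,

$$|\Psi'(s)|\le\sqrt2\,\big(\mathbb E_0\,v^\top\Gamma v\big)^{1/2}\le\sqrt2\,\big(\mathbb E_0\|v\|^2\;\mathbb E_0\|\Gamma v\|^2\big)^{1/4}.\tag{6}$$

**The first factor.** Condition on the features and $U$. Consider a value of $M$ with probability $\pi>0$, on which $v=\bar v$. Jensen's inequality gives

$$e^{\|\bar v\|^2}\le\mathbb E_0\big[e^{\langle\bar v,V\rangle}\mid M\big]\le e^{\|\bar v\|^2/2}/\pi .$$

Thus $\|\bar v\|^2\le2\ln(1/\pi)$. Averaging over the at most $2^B$ values of $M$ yields $\mathbb E_0\|v\|^2\le2B\ln2$.

**The second factor.** The matrix $\Gamma$ depends only on the features and $U$. By Jensen's inequality,

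$$\mathbb E_0\|\Gamma v\|^2\le\mathbb E_0\|\Gamma V\|^2=\mathbb E_0\operatorname{tr}\Gamma^2=\frac1{R^2}\sum_{A,A'}\mathbb E\big[J_{AA'}^2\,e^{2s^2J_{AA'}}\big].$$

Here $J_{AA'}=\langle\chi_A,\chi_{A'}\rangle$ is binomial with mean $n|A\cap A'|/|X|$.

Let $J$ be binomial with mean $\mu\ge1$, and let $0\le\sigma\le1$. Differentiating its moment generating function twice shows that

$$\mathbb E[J^2e^{\sigma J}]\le(\mu e^\sigma+\mu^2e^{2\sigma})\,e^{\mu(e^\sigma-1)}\le11\mu^2e^{2\sigma\mu}.$$

Disjoint pairs of lines contribute nothing. Equal pairs form a fraction $Q/(r|X|)$ of all pairs and have $\mu=\bar k$. Pairs meeting in one point form a fraction at most $Qr/R=Q^2/|X|$ and have $\mu=\bar k/Q\ge1$. Taking $\sigma=2s^2$, we obtain

$$\mathbb E_0\operatorname{tr}\Gamma^2\le\frac{11\bar k^2}{|X|}\Big(\frac Qr\,e^{4\vartheta^2}+e^{4\vartheta^2/Q}\Big)\le\frac{41\bar k^2}{|X|}.$$

Substituting both factors into (6) gives $|\Psi'(s)|\le4\sqrt{\bar k}\,(B/|X|)^{1/4}$. Integrating over $[-s_0,s_0]$ completes the proof. ∎

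### B.3 Proof of Theorem 3

We may assume $a\ge1$. Choose a prime $q\ge3$ and $\eta>0$ such that

$$a':=(1-\eta)\sqrt{3-2/q}>a+\eta .$$

We take $C\ge288q$ sufficiently large in terms of $q$ and $\eta$. The hypotheses then give $L\lambda\le1/5$ and $k\ge5$.

**The features.** Let $Q$ be the largest power of $q$ not exceeding $K$, so that $Q>K/q\ge288\theta^2$. Put $N=\lceil\ln Q+288\theta^2\rceil+1$. Lemma 3 gives a configuration with $r\ge Qe^{288\theta^2}$ and

$$\ln|X_0|\le\big(291(\theta^2+\ln K)\big)^q\le(\theta^2+\ln K)^C\le\ln(n/k).$$

Let $X$ consist of as many distant copies of $X_0$ as possible, subject to $|X|\le nQ/(4k)$. Each copy has its own lines and queries. There is at least one copy, so

$$|X|\ge\frac{nQ}{8k}\ge\frac{nK}{8qk},\qquad4k\le\bar k\le8k .\tag{7}$$

There are at most $n$ points. There are at most $n^2$ queries, because two points lie on at most one line. The lemma of Johnson and Lindenstrauss (1984) maps any $m$ Euclidean points into dimension $\mathcal O(\eta^{-2}\ln m)$, multiplying each distance by a factor in $[1-\eta,1]$. We apply it and rescale by $\lambda$. The configuration then lies in $\mathbb R^d$, with

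$$(1-\eta)\lambda\le\|y_A-x\|\le\lambda\quad(x\in A),\qquad\|y_A-x\|\ge a'\lambda\quad(x\in X\setminus A).$$

The features are drawn uniformly from $X$.

**The class probabilities.** The function

$$\phi(\rho)=\big(a'\lambda-\max\{\rho,\lambda\}\big)_++\big((1-\eta)\lambda-\rho\big)_+$$

is 1-Lipschitz, because its two summands vary on disjoint intervals. Hence

$$p_{A,\pm}(y)=\tfrac12\pm L\,\phi(\|y-y_A\|)$$

is $L$-Lipschitz. Its values lie in $[0,1]$, since $\sqrt3L\lambda\le1/2$.

This function equals $\frac12$ on $X\setminus A$ and $\frac12\pm\tau$ on $A$, where $\tau=(a'-1)L\lambda\le\frac34L\lambda$. At $y_A$, it differs from $\frac12$ by $(a'-\eta)L\lambda>aL\lambda$.

The labels are therefore distributed as in Lemma 4 with $s=\pm s_0$. Here $s_0=\Phi^{-1}(\frac12+\tau)\le4\tau\le3L\lambda$, where $\Phi$ is the standard normal distribution function. By (7), $\vartheta^2\le72\theta^2$, so all the hypotheses of Lemma 4 hold.

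**The reduction.** The count $\kappa_n(y_A)$ is binomial with mean $\bar k\ge4k$. By Chebyshev's inequality, $y_A$ is covered with probability at least $0.9$. By (1) and (2), the classifier then answers within $aL\lambda$ of $p_{A,\pm}(y_A)$ with probability at least $0.7$. Such an answer lies on the correct side of $\frac12$.

Let $f(M,A)=\operatorname{sign}(\hat p(y_A)-\frac12)$, with $f=0$ on abstention. Averaged over the seed, $\Psi(s_0)\ge0.4$ and $\Psi(-s_0)\le-0.4$. Lemma 4 holds for each fixed seed, so

$$0.8\le8\vartheta\,\big(B/|X|\big)^{1/4}.$$

Thus $B\ge10^{-4}|X|/(72\theta^2)^2$, and (7) gives the claimed bound. ∎
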